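\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Agr}{\operatorname{Agr}}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}

\title{Randomly Ordered Reed-Solomon Codes Achieve\\ List Decoding Capacity in the Symbol-Pair Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
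We determine the list decoding radius of Reed-Solomon codes in the symbol-pair metric for almost all orders of the coordinates. Take any Reed-Solomon code of length $n$ and rate $R$, over any field and with any evaluation set. For all but a $2^{-n}$ fraction of the orders, the code is list decodable from a $1-R-\eps$ fraction of pair errors, with a list size that depends only on $\eps$. This includes full-length codes in characteristic two, whose lists in the Hamming metric can be superpolynomial just beyond the Johnson radius. We deduce this from a result in the Hamming metric: every Reed-Solomon code of even length, folded along a random perfect matching, achieves capacity with high probability. Finally, we show that the order matters: for certain Reed-Solomon codes of constant rate and certain orders, the Johnson-type bound of Liu, Xing and Yuan is tight. The results are combinatorial. We give no explicit good order, and we obtain polynomial-time decoding only for constant rate and characteristic larger than the dimension.
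\end{abstract}

\section{Introduction}

Cassuto and Blaum \cite{CB} introduced symbol-pair read channels to model storage media that are too dense to be read one cell at a time. Such a channel returns the overlapping pairs $(c_i,c_{i+1})$ of the stored word, and a pair is in error as soon as one of its two symbols is. Unlike the Hamming distance, the resulting \emph{pair distance} depends on the order of the coordinates.

In list decoding, the decoder may output several candidate codewords. Over large alphabets, the largest fraction of errors that a code of rate $R$ can tolerate with small lists is $1-R$, in either metric. This is the \emph{list decoding capacity}. For a Reed-Solomon code, the minimum distance alone guarantees only the Johnson radius $1-\sqrt R$. Liu, Xing and Yuan \cite{LXY} began the study of list decoding for pair errors, and found Reed-Solomon codes that pass the Johnson radius in the pair metric. This paper asks how far one can go, and for which Reed-Solomon codes.

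\subsection*{Previous results}

The paper \cite{LXY} proves a Johnson-type bound for the pair metric and leaves its exact optimality open. It also list decodes the Reed-Solomon code with evaluation points $1,\gamma,\dots,\gamma^{n-1}$, for a primitive $\gamma\in\F_q$, from a fraction $\frac23(1-R)-o(1)$ of pair errors with list size $q$. The method is to view the pairs as symbols of a folded Reed-Solomon code \cite{GR}.

Upper bounds on list size in the Hamming metric also hold in the pair metric. Two lines of work reach capacity in this way. First, Reed-Solomon codes whose evaluation points are chosen at random from a sufficiently large field achieve capacity with constant list size \cite{BGM,GZ,AGL}. These results do not apply to a prescribed evaluation set, such as the whole field. Second, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} introduced interpolation with hidden derivatives. It decodes every Reed-Solomon code of constant rate up to capacity with polynomial list size, provided that the characteristic exceeds the dimension; see also \cite{Jer,HKS}.

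Both limitations of the second result are real in the Hamming metric. Alrabiah, Goyal and Guruswami \cite{AGG} showed that, at infinitely many constant rates, full-length codes in fixed characteristic have superpolynomial lists just beyond the Johnson radius; see also \cite{Zhu}, and \cite{BKR} for vanishing rates. They also found full-length codes over prime fields with lists of size at least $n$ at a constant gap from capacity.

Folded Reed-Solomon codes achieve capacity \cite{GR}, even with list size $O(1/\eps)$ \cite{CZ}, but the folding parameter in these results grows as the gap $\eps$ to capacity shrinks. Random folding of general codes was studied by Rudra and Wootters \cite{RW} for error fractions close to $1$.

\subsection*{Our results}

Our main result (Theorem~\ref{thm:pair}) is that both limitations disappear in the pair metric once the coordinates are shuffled. For every $\eps>0$ there is a constant $L=L(\eps)$ with the following property. For \emph{every} field and \emph{every} evaluation set of size $n$, all but a $2^{-n}$ fraction of the orders make the Reed-Solomon codes of all rates $R$ list decodable from a $1-R-\eps$ fraction of pair errors with list size $L$. Reordering changes neither the field, nor the length, nor the rate.

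We derive this from a statement in the Hamming metric (Theorem~\ref{thm:fold}): folding parameter \emph{two} suffices for any Reed-Solomon code of even length to achieve capacity with constant list size, if the coordinates are paired at random. By \cite{AGG}, folding parameter one does not suffice.

Some condition on the order is needed. Using the lists of \cite{AGG}, we give ordered Reed-Solomon codes of constant rate for which the Johnson-type bound is asymptotically tight (Theorem~\ref{thm:johnson}). This answers the optimality question of \cite{LXY} at those rates. For these codes, changing the order moves the list decoding radius from $1-\sqrt R$ to $1-R$.

Our constant $L(\eps)$ is very large, and the good orders are not explicit. In particular, we make no claim about the order $1,\gamma,\gamma^2,\dots$ used in \cite{LXY}.

The reason that pairs suffice is the identity $(\sqrt R)^2=R$. By the Johnson bound, most members of a large list agree with the received word on at most about a $\sqrt R$ fraction of the coordinates. Hence they agree on at most about an $R$ fraction of independently chosen pairs. The difficulty is that the received word is chosen \emph{after} the pairs, and there are far too many received words for a union bound. We overcome this with a structural result (Theorem~\ref{thm:patterns}). Over all received words together, the agreement sets of $M$ list members can be chosen in only $2^{(C+\eta M)n}$ ways for large $n$. Here $\eta>0$ is arbitrary and $C$ depends only on $\eps$ and $\eta$. A large list, on the other hand, contains $M$ members whose agreement sets carry $\Omega(\eps^2Mn)$ bits of information about the pairing.

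\subsection*{Organization}

Section~2 contains definitions and standard tools. In Section~3 we count agreement sets, first for one received word and then for all received words at once. Section~4 proves the capacity theorems and the tightness of the Johnson-type bound.

\section{Preliminaries}

Throughout, $\F$ is a field of characteristic $p\ge0$, the set $S\subseteq\F$ has $n$ elements, and $[d]=\{1,\dots,d\}$. The Hamming distance is denoted by $d_{\sf H}$. A code is $(e,L)_{\sf H}$-list decodable if every Hamming ball of radius $e$ contains at most $L$ codewords.

\begin{defn}[Pair distance]
The pair read vector of $\mathbf c=(c_0,\dots,c_{n-1})\in\F^n$ is
\[
\pi(\mathbf c)=\big((c_0,c_1),(c_1,c_2),\dots,(c_{n-1},c_0)\big)\in(\F^2)^n .
\]
The pair distance is $d_{\sf P}(\mathbf c,\mathbf c')=d_{\sf H}(\pi(\mathbf c),\pi(\mathbf c'))$.
\end{defn}

\begin{defn}[List decodability for pair errors]
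A code $\mC\subseteq\F^n$ is $(e,L)_{\sf P}$-list decodable if, for every $\mathbf r\in(\F^2)^n$, at most $L$ codewords $\mathbf c\in\mC$ satisfy $d_{\sf H}(\pi(\mathbf c),\mathbf r)\le e$.
\end{defn}

The definition in \cite{LXY} considers only received words of the form $\mathbf r=\pi(\mathbf y)$. Ours is stronger, since the two readings of a symbol may contradict each other.

\begin{defn}[Ordered and folded Reed-Solomon codes]
Let $1\le k\le n$. For an order $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{n-1})$ of $S$, put
\[
RS[\boldsymbol\alpha,k]=\{(f(\alpha_0),\dots,f(\alpha_{n-1})):\ f\in\F[x],\ \deg f<k\}.
\]
For even $n$, a matching of $S$ is an involution $\mu:S\to S$ without fixed points. The code $FRS[\mu,k]$ has length $n/2$ over $\F^2$. It encodes $f$ of degree less than $k$ by one symbol $(f(\alpha),f(\mu\alpha))$ for each pair $\{\alpha,\mu\alpha\}$, oriented arbitrarily. Both codes have rate $R=k/n$.
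\end{defn}

Let $K=\F(x)$. For $f\in K$ and $y\in\F^S$, the \emph{agreement set} is
\[
\Agr(f,y)=\{\alpha\in S:\ \alpha\text{ is not a pole of }f\text{ and }f(\alpha)=y(\alpha)\}.
\]
We write $\mR(k,D)$ for the set of rational functions $u/c$ with $\deg u<k$ and $\deg c\le D$.

The Hasse derivatives of $f\in K$ are defined by $f(x+T)=\sum_{i\ge0}f^{[i]}(x)T^i$. For polynomials $v$ and $c\neq0$, the Leibniz rule applied to $v=c\cdot(v/c)$ gives by induction
\begin{equation}\label{eq:der}
(v/c)^{[i]}=v_i/c^{\,i+1},\qquad v_i\in\F[x],\quad \deg v_i\le\deg v+i\deg c .
\end{equation}

A common zero of $N$ polynomials in $N$ variables is \emph{simple} if their Jacobian matrix is invertible there. We need the following standard form of B\'ezout's inequality.

\begin{lemma}[Weighted B\'ezout bound]\label{lem:bezout}
Let $\F$ be algebraically closed, and give the variables $X_1,\dots,X_N$ positive integer weights $w_1,\dots,w_N$. Polynomials $E_1,\dots,E_N$ of weighted degrees at most $d_1,\dots,d_N$ have at most $\prod_i d_i/\prod_i w_i$ simple common zeros.
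\end{lemma}
\begin{proof}
Substitute $X_i=U_i^{w_i}$. The new polynomials have ordinary degrees at most $d_i$. Near a simple zero $a$, the $E_i$ generate the ideal $(X_1-a_1,\dots,X_N-a_N)$. So the zeros of the new system above $a$ are isolated, and their multiplicities add up to
\[
\dim_\F\F[U_1,\dots,U_N]/(U_1^{w_1}-a_1,\dots,U_N^{w_N}-a_N)=\prod_iw_i .
\]
The multiplicities of all isolated zeros add up to at most $\prod_id_i$ by B\'ezout's inequality \cite[Section~12.3]{Ful}.
\end{proof}

Entropy $H$ and mutual information $I$ are measured in bits. We use two facts from \cite[Chapter~11]{CT}. First, sequences of length $N$ over an alphabet of size $a$ have at most $(N+1)^a$ types (empirical distributions). The number of sequences of a given type $\nu$ lies between $(N+1)^{-a}2^{NH(\nu)}$ and $2^{NH(\nu)}$. Second, Pinsker's inequality implies that $\{0,1\}$-valued random variables satisfy
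\begin{equation}\label{eq:pinsker}
I(\xi;\xi')\ge2\Cov(\xi,\xi')^2 .
\end{equation}

\section{Bounds on the number of agreement patterns}

In the first two subsections, $\F$ is algebraically closed. We fix $\eps\in(0,1)$, integers $1\le k\le n$ and $D\ge0$, and a word $y\in\F^S$, and we study the list
\[
\mL=\{f\in\mR(k,D):\ |\Agr(f,y)|\ge k+\eps n\}.
\]
Denominators are allowed because they arise in Section~\ref{sec:all}, where the received word varies.

\subsection{Differential equations in prescribed derivatives}

Fix $d\ge1$ and write $\jet(f)=(f^{[0]},\dots,f^{[d-1]})\in K^d$. The variable $Y_j$, for $j\in[d]$, stands for $f^{[j-1]}$. For $J\subseteq[d]$ put $h(J)=\sum_{j\in J}1/j$, and set
\begin{equation}\label{eq:lambda}
h=h([d]),\qquad \sigma=2\ln(4h),\qquad \lambda=(\sigma+11)/\eps .
\end{equation}
For fixed $\eps$ we have $\lambda=O(\log\log d)$, whereas $h\ge\ln d$.

The hidden-derivative interpolation of \cite{BCPZZ} gives one differential equation for the whole list. In small characteristic, one equation leaves too many solutions. We show that there is an equation in \emph{any} set of variables of harmonic weight more than $\lambda$. The interpolation step adapts \cite{BCPZZ}, with a weighted simplex of monomials as in \cite{HKS}. We add a perturbation argument, which shows that the interpolating polynomial vanishes to high order at $\jet(f)$.

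\begin{lemma}\label{lem:relation}
For every $d$ there is a positive integer $b=b(d)$ with the following property. Suppose that $n\ge(h+4)d$ and $n\geq(d+1)D$. For every $J\subseteq[d]$ with $h(J)>\lambda$, there is a nonzero $P_J\in K[Y_j:j\in J]$ of degree at most $b$ such that $P_J(\jet(f))=0$ for all $f\in\mL$.
\end{lemma}
\begin{proof}
The hypothesis on $J$ implies $d\ge h>\sigma+11$.

\emph{The monomials.} For $e\in\mathbb Z_{\ge0}^d$, let $|e|=\sum_je_j$ and $\omega(e)=\sum_jje_j$. Let $N(v)$ be the number of $e$ with $\omega(e)\le v$, so that $N(v)\sim v^d/(d!)^2$ as $v\to\infty$. For a large integer $s$, put
\[
w=(d+1)s,\qquad m=\lceil(h-4-\sigma)s\rceil\le hs,\qquad \beta=(h-h(J)+4)s,
\]
and
\[
\Omega=\Big\{e:\ \omega(e)\le w,\ \ (h-4)s\le|e|\le(h+4)s,\ \ \sum_{j\notin J}e_j\le\beta\Big\}.
\]
Choose $e$ uniformly subject to $\omega(e)\le w$. As $s\to\infty$, the vector $(je_j/w)_j$ converges in law to a uniform point $U$ of the simplex $\{U_j\ge0,\ \sum_jU_j\le1\}$. The $U_j$ have mean $1/(d+1)$, variance at most $1/(d+1)^2$, and negative covariances. Hence, for any $J'\subseteq[d]$, the limit in law of $s^{-1}\sum_{j\in J'}e_j$ has mean $h(J')$ and variance at most $\sum_jj^{-2}<2$. By Chebyshev's inequality it deviates from its mean by $4$ or more with probability at most $1/8$. We apply this to $J'=[d]$ and $J'=[d]\setminus J$. Moreover,
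\[
\lim_{s\to\infty}\frac{N(w-\sigma s)}{N(w)}=\Big(1-\frac{\sigma}{d+1}\Big)^d\le \exp(-\sigma/2)=\frac1{4h}.
\]
We can therefore fix $s$, depending only on $d$, such that
\begin{equation}\label{eq:count}
|\Omega|\ge\frac{N(w)}2\qquad\text{and}\qquad N(w-\sigma s)\le\frac{N(w)}{2h}.
\end{equation}
Put $b=\lceil(h+4)s\rceil$.

\emph{Interpolation.} We look for a nonzero $Q=\sum_{e\in\Omega}q_e(x)Y^e$, with $q_e\in\F[x]$ of degree at most $ns$, such that for every $\alpha\in S$
\begin{equation}\label{eq:local}
Q(\alpha+T,\ y(\alpha)+TG_1,\ G_1+TG_2,\ \dots,\ G_{d-1}+TG_d)\equiv0\pmod{T^m}.
\end{equation}
Here $G_1,\dots,G_d$ are indeterminates. After this substitution, $Y^e$ is a combination of monomials $T^aG^{e'}$ with $\omega(e')=\omega(e)-|e|+a$. If $e\in\Omega$ and $a<m$, then $\omega(e')\le w-\sigma s$. Multiplication by $q_e(\alpha+T)$ can only raise the exponent of $T$. Thus \eqref{eq:local} imposes at most $mN(w-\sigma s)$ homogeneous linear conditions for each $\alpha$. By \eqref{eq:count}, there are at most $nsN(w)/2$ conditions in total and more than $nsN(w)/2$ unknowns. So $Q$ exists.

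\emph{Perturbation.} Let $f=u/c\in\mL$ be in lowest terms. Put $Z=\Agr(f,y)$, $A=|Z|$ and $\Pi=\prod_{\alpha\in Z}(x-\alpha)$. For indeterminates $z_0,\dots,z_{d-1}$, treated as constants when differentiating, let
\[
\tilde f=f+\frac{\Pi}{c}\sum_{i=0}^{d-1}z_ix^i .
\]
For $\alpha\in Z$ and $T=x-\alpha$, we have $\tilde f=y(\alpha)+Tg$ with $g\in\F[z][[T]]$. Then $\tilde f^{[i]}=g^{[i-1]}+Tg^{[i]}$ for $i\ge1$. By \eqref{eq:der} and \eqref{eq:local}, the expression $c^wQ(x,\jet(\tilde f))$ is a polynomial in $x$ and $z$ that is divisible by $\Pi^m$.

Consider in this polynomial the coefficient of a monomial in $z$ of degree at most $\beta$. By \eqref{eq:der}, its degree in $x$ is at most
\begin{align*}
ns+(h+4)sk+\beta(A+d-k)+wD
&\le s\big((h+4)A-h(J)(A-k)+3n\big)\\
&<s(h-4-\sigma)A\ \le\ mA .
\end{align*}
The strict inequality holds because $h(J)(A-k)>\lambda\eps n=(\sigma+11)n\ge(\sigma+8)A+3n$. Since $\deg\Pi^m=mA$, this coefficient is zero.

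Now $\jet(\tilde f)=\jet(f)+Bz$ for a $d\times d$ matrix $B$ over $K$. The matrix $B$ is invertible, because its columns are the coefficient vectors of the elements $(\Pi/c)(x+T)\cdot(x+T)^i$, $0\le i<d$, and these form a basis of $K[T]/(T^d)$. It follows that $Q(x,\jet(f)+Y)\in K[Y]$ has no monomial of degree at most $\beta$.

\emph{The equation.} View $Q$ as a polynomial in the variables $Y_j$ with $j\notin J$. Let $Y^{e^*}$ be a monomial of largest degree occurring in it, and let $P_J\in K[Y_j:j\in J]$ be its coefficient. Then $P_J\ne0$, $\deg P_J\le b$ and $|e^*|\le\beta$. By maximality, the coefficient of $Y^{e^*}$ in $Q(x,\jet(f)+Y)\in K[Y]$ is $P_J(\jet(f))$. This is zero by the previous paragraph.
\end{proof}

The next lemma replaces an equation by boundedly many equations, one of which is nonsingular at any given solution.

\begin{lemma}\label{lem:gradient}
Let $P\in K[Y_j:j\in J]$ be nonzero of degree at most $b$. There are at most $b$ polynomials in the same ring, each of degree at most $b$, such that at every zero $a\in K^d$ of $P$, one of them vanishes and has nonzero gradient with respect to $Y$.
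\end{lemma}
\begin{proof}
Start with $P_0=P$, and suppose that $P_i$ is not constant. If some $\partial P_i/\partial Y_j$ is nonzero, take it as $P_{i+1}$. Otherwise $p>0$ and $P_i$ is a polynomial in the $Y_j^p$. Since $\F$ is perfect, $1,x,\dots,x^{p-1}$ is a basis of $K$ over its subfield of $p$-th powers. So $P_i=\sum_{l<p}x^lP_{i,l}^{\,p}$ with $P_{i,l}\in K[Y_j:j\in J]$, and every zero of $P_i$ in $K^d$ is a zero of all the $P_{i,l}$. In this case take any nonzero $P_{i,l}$ as $P_{i+1}$.

The degrees decrease, so the sequence reaches a nonzero constant in at most $b$ steps. Given $a$, let $i$ be least with $P_{i+1}(a)\ne0$. Then $P_i(a)=0$, and $P_{i+1}$ must be a partial derivative of $P_i$.
\end{proof}

An equation whose highest derivative is $f^{[j-1]}$ controls the $t$-th Taylor coefficient of $f$ when $\binom t{j-1}\ne0$ in $\F$. Few indices $t$ escape all our equations, whatever the characteristic.

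\begin{lemma}\label{lem:density}
For all $\eps,\kappa\in(0,1)$ there is a $d$, independent of $\F$, with the following property. If $J\subseteq[d]$ and $h(J)\le\lambda$, then for every $n$, all but at most $\kappa n+d$ integers $t\in[0,n)$ satisfy $\binom t{j-1}\ne0$ in $\F$ for some $j\in[d]\setminus J$.
\end{lemma}
\begin{proof}
Put $N=\lfloor\ln d/(\lambda+\ln(1/\kappa))\rfloor$. As $\lambda=O(\log\log d)$, we can choose $d$ with $h>\lambda$ and $\kappa N\ge2\lambda$. Then $J\ne[d]$. The least $j_0\in[d]\setminus J$ satisfies $\ln j_0\le h([j_0-1])\le\lambda$.

If $p=0$, the index $j_0$ works for all $t\ge j_0-1$. If $p>\exp(\lambda)/\kappa$, then by Lucas' theorem it works unless $(t\bmod p)<j_0-1$. This leaves at most $(n/p+1)j_0\le\kappa n+d$ exceptions.

Suppose that $0<p\le\exp(\lambda)/\kappa$. Then $p^N\le d$, and
\[
\sum_{i=1}^N\frac{|J\cap[p^i]|}{p^i}\le\sum_{j\in J}\ \sum_{i:\,p^i\ge j}p^{-i}\le2h(J)\le\kappa N .
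\]
So $|J\cap[p^i]|\le\kappa p^i$ for some $i\in[N]$. If $t\equiv j-1\pmod{p^i}$ with $j\in[p^i]\setminus J$, then $\binom t{j-1}=1$ in $\F$ by Lucas' theorem. This leaves at most $(n/p^i+1)\kappa p^i\le\kappa n+d$ exceptions.
\end{proof}

\subsection{An upper bound for a fixed received word}

We now bound $|\mL|$ by presenting its members as simple zeros of few polynomial systems. Solving differential equations through Taylor coefficients goes back, in list decoding, to Kopparty \cite{Kop}. Cutting the solution variety with agreement conditions is used in \cite{Jer,HKS}. Here the number of free coefficients may be linear in $n$, and the weights in Lemma~\ref{lem:bezout} keep the count small.

\begin{prop}\label{prop:fixed}
For all $\eps,\eta\in(0,1)$ there are $\delta>0$ and $n_0$, depending only on $\eps$ and $\eta$, such that $|\mL|\le2^{\eta n}$ whenever $n\ge n_0$ and $D\le\delta n$.
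\end{prop}
\begin{proof}
Choose $\kappa\in(0,1/3)$ with $6\kappa\log_2(2/\kappa)\le\eta/2$. Take $d$ from Lemma~\ref{lem:density} and $b$ from Lemma~\ref{lem:relation}. Put $\delta=\min\{\eps,\kappa,1/(d+1)\}$, and let $n$ be large. Since $D\le\eps n$, a member of $\mL$ is determined by its agreement set. So $\mL$ is finite.

\emph{Classes.} Apply Lemma~\ref{lem:gradient} to every $P_J$ of Lemma~\ref{lem:relation}, and clear denominators. We get a set $\mP\subseteq\F[x][Y]$ of at most $2^db$ polynomials. For $f\in\mL$, let $\mP_f$ consist of those that vanish at $\jet(f)$, and let $V_f\subseteq K^d$ be the $K$-span of their gradients at $\jet(f)$. Call $j\in[d]$ a \emph{pivot} of $f$ if it is the position of the last nonzero entry of some vector in $V_f$. Let $J_f$ be the set of non-pivots.

We claim that $h(J_f)\le\lambda$. Otherwise the two lemmas would give a nonzero gradient in $V_f$ supported on $J_f$, and hence a pivot in $J_f$.

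Partition $\mL$ according to $\mP_f$, $J_f$ and the degree $D'$ of the reduced denominator of $f$. There are at most $2^{|\mP|+d}(n+1)$ classes. Fix one of them. For each $f$ in it and each pivot $j$, choose $a_P\in K$ with
\begin{equation}\label{eq:pivot}
\sum_{P\in\mP_f}a_P\nabla P(\jet(f))=(g_1,\dots,g_{j-1},1,0,\dots,0).
\end{equation}
Choose $x_0\in\F$ that is not a pole of any of these finitely many $f$ and $a_P$, and put $T=x-x_0$. The $g_i$ have no pole at $x_0$ either.

\emph{Coordinates.} Take variables $X_0,\dots,X_{k-1}$ and $C_1,\dots,C_{D'}$. Give $X_t$ weight $t+1$ and $C_i$ weight $i$, and set
\[
\phi=\sum_{t<k}X_tT^t,\qquad c=1+\sum_{i=1}^{D'}C_iT^i,\qquad u=(c\phi\bmod T^k).
\]
To $f$ we associate the point $\mathbf v_f\in\F^{k+D'}$ at which $\phi\equiv f\pmod{T^k}$ and $c$ is the reduced denominator of $f$, normalized by $c(x_0)=1$. At this point $u$ is the numerator of $f$. So distinct $f$ give distinct points.

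\emph{Differential equations.} For $P\in\mP_f$ and $0\le l\le k-d$, let $E_{P,l}$ be the coefficient of $T^l$ in $P(x_0+T,\jet(\phi))$. It vanishes at $\mathbf v_f$, since there $\jet(\phi)\equiv\jet(f)\pmod{T^{k-d+1}}$. In each entry of $\jet(\phi)$, the coefficient of $T^i$ has weight at most $i+d$. Hence $E_{P,l}$ has weighted degree at most $l+bd$. Its differential at $\mathbf v_f$, evaluated on a variation $\psi=\sum_t\psi_tT^t$ of $\phi$, is the coefficient of $T^l$ in $\nabla P(\jet(f))\cdot\jet(\psi)$.

Let $\mT$ be the set of integers $0\le t\le k-d$ such that $\binom t{j-1}\ne0$ in $\F$ for some pivot $j$. It depends only on the class, and Lemma~\ref{lem:density} gives $|\mT|\ge k-\kappa n-2d$. For $t\in\mT$ and such a $j$, consider the coefficient of $T^{t-j+1}$ in
\[
\psi^{[j-1]}+\sum_{i<j}g_i\psi^{[i-1]} .
\]
By \eqref{eq:pivot}, it is an $\F$-linear combination of the differentials of the $E_{P,l}$ with $l\le t$. It equals $\binom t{j-1}\psi_t$ plus a combination of $\psi_0,\dots,\psi_{t-1}$. These functionals, one for each $t\in\mT$, are therefore linearly independent. So there are scalars $\theta_{t,P,l}$ for which the polynomials
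\[
E_t=\sum_{P\in\mP_f}\ \sum_{l\le t}\theta_{t,P,l}E_{P,l}\qquad(t\in\mT)
\]
have independent differentials at $\mathbf v_f$. This is a nonempty Zariski-open condition on $\theta$. Since the class is finite, one choice of $\theta$ works for all its members, and we fix it. The weighted degree of $E_t$ is at most $t+bd$.

\emph{Agreement equations.} For $\alpha\in S$, let $F_\alpha$ be the value of $u-y(\alpha)c$ at $x=\alpha$. It has weighted degree at most $n$, and it vanishes at $\mathbf v_f$ if $\alpha\in\Agr(f,y)$.

We claim that no nonzero tangent vector at $\mathbf v_f$ is annihilated by the differentials of all these $F_\alpha$. Let $\dot\phi,\dot c,\dot u$ be the variations along a vector that they annihilate. Then $u=yc$ and $\dot u=y\dot c$ on $\Agr(f,y)$. The polynomial $c\dot u-u\dot c$ has degree less than $k+D$ and vanishes on this set, so it is zero. As $u$ and $c$ are coprime, $c$ divides $\dot c$. But $\deg\dot c\le\deg c$ and $\dot c(x_0)=0\neq c(x_0)$, so $\dot c=0$. Then $\dot u=0$ and $\dot\phi=0$, which proves the claim.

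Put $r=k+D'-|\mT|$, so that $r\le3\kappa n$ for large $n$. By the claim, each $\mathbf v_f$ is a simple zero of a square system consisting of all the $E_t$ and some $r$ of the $F_\alpha$.

\emph{Counting.} By Lemma~\ref{lem:bezout}, the class has at most
\[
\binom nr\cdot\frac{n^r\prod_{t\in\mT}(t+bd)}{k!\,D'!}
\]
members. We have
\[
\prod_{t\in\mT}\frac{t+bd}{t+1}\le\prod_{t=0}^{k-1}\frac{t+bd}{t+1}=\binom{k+bd-1}{bd-1}\le(n+bd)^{bd}.
\]
The remaining factors of $k!\,D'!$ have product at least $(r-D')!\,D'!\ge r!/2^r$. Also
\[
\binom nr\frac{(2n)^r}{r!}\le\Big(\frac{2\mathrm{e}n}{r}\Big)^{2r}\le(2/\kappa)^{6\kappa n}\le2^{\eta n/2},
\]
where the second expression is read as $1$ if $r=0$. Summing over the classes gives
\[
|\mL|\le2^{|\mP|+d}(n+1)(n+bd)^{bd}\,2^{\eta n/2}.
\]
This is at most $2^{\eta n}$ once $n$ is large in terms of $\eps$ and $\eta$.
\end{proof}

\subsection{An upper bound for all received words}\label{sec:all}

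From now on $\F$ is an arbitrary field.

\begin{defn}[Agreement pattern]
A $(k,\eps)$-pattern of length $M$ is a tuple $(Z_1,\dots,Z_M)$ of subsets of $S$, each of size at least $k+\eps n$, for which there exist $y\in\F^S$ and polynomials $f_1,\dots,f_M$ of degree less than $k$ with $Z_i=\Agr(f_i,y)$ for all $i$.
\end{defn}

Every sufficiently large subset of $S$ is a pattern of length one. The next theorem says that, apart from a bounded number of them, the sets in a pattern cost only $\eta n$ bits each. The proof replaces the unknown received word by a generic word that depends only on the earlier sets. The idea of recording a few decisive steps is borrowed from container arguments such as \cite{KW}.

\begin{theorem}\label{thm:patterns}
For all $\eps,\eta\in(0,1)$ there are constants $C$ and $n_0$ with the following property. For every field $\F$, every $S\subseteq\F$ of size $n\ge n_0$, and all $k,M\ge1$, the number of $(k,\eps)$-patterns of length $M$ is at most $2^{(C+\eta M)n}$.
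\end{theorem}
\begin{proof}
We may assume that $k+\eps n\le n$. Enlarging the field preserves patterns, so we may also assume that $\F$ is algebraically closed. Choose $0<\delta\le\eps/4$ so small that Proposition~\ref{prop:fixed} applies with parameters $\eps/2$ and $\eta/4$, and that $\sum_{i\le\delta n}\binom ni\le2^{\eta n/4}$. Put $D=\lfloor\delta n\rfloor$.

For a pattern $\bZ=(Z_1,\dots,Z_j)$, possibly empty, let $W_l(\bZ)$ be the space of words in $\F^S$ that coincide on each $Z_i$ with some polynomial of degree less than $l$. Call the step from $\bZ$ to a longer pattern $(\bZ,Z)$ \emph{small} if
\[
\dim W_{k+D}(\bZ)-\dim W_{k+D}(\bZ,Z)\le D,
\]
and \emph{large} otherwise. A pattern has at most $n/(D+1)\le1/\delta$ large steps. We claim that a given $\bZ$ has at most $2^{\eta n/2}$ extensions by a small step.

Put $W=W_k(\bZ)$, and let $(\bZ,Z)$ be such an extension. For $y\in W$, multiplication by $y$ defines a linear map
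\[
\{c\in\F[x]:\deg c\le D\}\longrightarrow W_{k+D}(\bZ)/W_{k+D}(\bZ,Z).
\]
Its kernel is nonzero, by comparison of dimensions. So there are polynomials $c\ne0$ and $u$ with
\begin{equation}\label{eq:rational}
\deg c\le D,\qquad\deg u<k+D,\qquad u=cy\ \text{ on }Z .
\end{equation}
Define $\rho_Z(y)=u/c\in\mR(k+D,D)$. To see that $\rho_Z:W\to K$ is well defined and $\F$-linear, suppose that $y_3=ay_1+y_2$ with $a\in\F$, and that $(u_i,c_i)$ satisfies \eqref{eq:rational} for $y_i$. The polynomial $c_1c_2u_3-ac_2c_3u_1-c_1c_3u_2$ vanishes on $Z$ and has degree less than $k+3D\le|Z|$. So it is zero, which proves both assertions.

For $\alpha\in S\setminus Z$, the set
\[
W_{Z,\alpha}=\{y\in W:\ \alpha\in\Agr(\rho_Z(y),y)\}
\]
is therefore a subspace of $W$. It is a proper subspace. Indeed, since $(\bZ,Z)$ is a pattern, there are $y\in W$ and a polynomial $f$ of degree less than $k$ with $Z=\Agr(f,y)$. For this word $\rho_Z(y)=f$, so $y\notin W_{Z,\alpha}$.

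There are finitely many pairs $(Z,\alpha)$, and $\F$ is infinite. Hence some $y^*\in W$, depending only on $\bZ$, lies in none of the $W_{Z,\alpha}$. For every small step to $(\bZ,Z)$, the set $Z^*=\Agr(\rho_Z(y^*),y^*)$ is then contained in $Z$. By \eqref{eq:rational}, it misses at most $D$ points of $Z$. In particular,
\[
|Z^*|\ge k+\eps n-D\ge(k+D)+\eps n/2 .
\]
Proposition~\ref{prop:fixed}, applied to the single word $y^*$ with $k+D$ in place of $k$, leaves at most $2^{\eta n/4}$ possibilities for $\rho_Z(y^*)$, and so for $Z^*$. There are at most $2^{\eta n/4}$ possibilities for $Z\setminus Z^*$. This proves the claim.

To specify a pattern of length $M$, first say which steps are large, and then choose the sets in turn. This gives at most $2^M\cdot2^{n/\delta}\cdot2^{\eta Mn/2}$ patterns. The theorem follows with $C=1/\delta$, provided that $n_0\ge2/\eta$.
\end{proof}

\section{List decoding of Reed-Solomon codes up to capacity}

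\subsection{Folding along a random matching}

Let $n$ be even and let $\mu$ be a matching of $S$. A received word for $FRS[\mu,k]$ is the same as a word $y\in\F^S$. If $Z=\Agr(f,y)$, the folded codeword of $f$ agrees with $y$ on $|Z\cap\mu Z|/2$ of its $n/2$ symbols. So it is within relative distance $1-k/n-\eps$ of $y$ exactly when
\begin{equation}\label{eq:twin}
|Z\cap\mu Z|\ge k+\eps n .
\end{equation}

A tuple $\bZ=(Z_1,\dots,Z_M)$ of subsets of $S$ gives each $\alpha\in S$ the colour $X(\alpha)=(1_{Z_1}(\alpha),\dots,1_{Z_M}(\alpha))$. For $\alpha$ uniform in $S$, put
\[
I_\mu(\bZ)=I\big(X(\alpha);X(\mu\alpha)\big).
\]
We show that a large list forces this quantity to be large, and that this is unlikely for a random $\mu$.

\begin{lemma}\label{lem:select}
Let $\eps\in(0,1)$, $M\ge1$ and $L_0=\lceil4/\eps\rceil\cdot\lceil8/\eps\rceil^{4^M}$. Consider more than $L_0$ subsets of $S$ that satisfy \eqref{eq:twin}, any two of which have at most $k$ common points. Then some $M$-tuple $\bZ$ of these sets has $I_\mu(\bZ)\ge\eps^2M/2$.
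\end{lemma}
\begin{proof}
Suppose that fewer than $M$ sets have been chosen, with colouring $X$. We find one more set that raises $I_\mu$ by at least $\eps^2/2$. Write $X'(\alpha)=X(\mu\alpha)$ and $R=k/n$. The values of $(X,X')$ partition $S$ into at most $4^M$ cells, and $\mu$ permutes these cells. For each set $Z$ of the family, let $g_Z=\E[1_Z\mid X,X']$.

By the pigeonhole principle, there are $t=\lceil4/\eps\rceil$ sets whose functions $g_Z$ differ pairwise by at most $\eps/8$ on every cell. Let $v$ be the average of their indicator functions. The bound on intersections gives
\[
\E v^2\le R+1/t\le R+\eps/4 .
\]
By Jensen's inequality, $\bar g=\E[v\mid X,X']$ satisfies the same bound. Let $Z$ be any one of the $t$ sets. Then $|g_Z-\bar g|\le\eps/8$ everywhere, and so $\E g_Z^2\le R+\eps/2$.

Put $\xi=1_Z(\alpha)$ and $\xi'=1_Z(\mu\alpha)$. Their conditional means are $g_Z(\alpha)$ and $g_Z(\mu\alpha)$. By \eqref{eq:twin} and the Cauchy-Schwarz inequality,
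\[
\E\,\Cov(\xi,\xi'\mid X,X')=\E[\xi\xi']-\E[g_Z(\alpha)g_Z(\mu\alpha)]\ge R+\eps-\E g_Z^2\ge\eps/2 .
\]
Applying \eqref{eq:pinsker} in each cell and then Jensen's inequality, we get $I(\xi;\xi'\mid X,X')\ge\eps^2/2$. Finally, the chain rule gives
\[
I(X,\xi;X',\xi')=I(X,\xi;X')+I(X,\xi;\xi'\mid X')\ge I(X;X')+I(\xi;\xi'\mid X,X').
\]
So appending $Z$ raises $I_\mu$ by at least $\eps^2/2$.
\end{proof}

\begin{lemma}\label{lem:types}
Let $\bZ$ be a fixed $M$-tuple of subsets of $S$, and let $\mu$ be a uniformly random matching. For every $I_0\ge0$,
\[
\Pr[I_\mu(\bZ)\ge I_0]\le(n+1)^{2\cdot4^M}2^{-I_0n/2}.
\]
\end{lemma}
\begin{proof}
Generate $\mu$ by ordering $S$ at random and matching positions $2i$ and $2i+1$. The sequence of colours is uniform among the sequences of its type. There are at least $(n+1)^{-2^M}2^{nH(X)}$ of these.

Now read the sequence as a word of length $n/2$ over pairs of colours, and let $\nu$ be the type of this word. The law of $(X(\alpha),X(\mu\alpha))$ is the average of $\nu$ and its transpose, and its entropy is $2H(X)-I_\mu(\bZ)$. By concavity of entropy, $I_\mu(\bZ)\ge I_0$ implies $H(\nu)\le2H(X)-I_0$. At most $(n+1)^{4^M}2^{nH(X)-I_0n/2}$ sequences have such a $\nu$. Dividing the two counts proves the lemma.
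\end{proof}

\begin{theorem}\label{thm:fold}
For every $\eps\in(0,1)$ there is an integer $L$ with the following property. Let $\F$ be any field and let $S\subseteq\F$ have even size $n$. For all but a $4^{-n}$ fraction of the matchings $\mu$ of $S$, the code $FRS[\mu,k]$ is $\big((1-\frac kn-\eps)\frac n2,\,L\big)_{\sf H}$-list decodable for every $1\le k\le n$.
\end{theorem}
\begin{proof}
Take $C$ from Theorem~\ref{thm:patterns} with $\eta=\eps^2/8$. Put $M=\lceil8(C+3)/\eps^2\rceil$, and take $L_0$ from Lemma~\ref{lem:select}.

Suppose that, for some $k$, some received word has more than $L_0$ codewords within the stated radius. Their agreement sets satisfy \eqref{eq:twin}. Any two of them share fewer than $k$ points, since the polynomials are distinct. By Lemma~\ref{lem:select}, some $(k,\eps)$-pattern $\bZ$ of length $M$ has $I_\mu(\bZ)\ge\eps^2M/2$.

The set of patterns does not depend on $\mu$. By Theorem~\ref{thm:patterns}, Lemma~\ref{lem:types} and a union bound over $k$ and $\bZ$, for large $n$ this event has probability at most
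\[
n\cdot2^{(C+\eps^2M/8)n}\cdot(n+1)^{2\cdot4^M}2^{-\eps^2Mn/4}\le n(n+1)^{2\cdot4^M}2^{-3n}.
\]
This is at most $4^{-n}$ for all $n\ge n_1$, where $n_1$ depends only on $\eps$. For $n<n_1$, every list has at most $2^{n_1}$ members, because each member is determined by its agreement set. Take $L=\max\{L_0,2^{n_1}\}$.
\end{proof}

\subsection{The symbol-pair metric}

The overlapping pairs of an order split into two matchings, with one pair left over when $n$ is odd. This gives the main result.

\begin{theorem}\label{thm:pair}
For every $\eps\in(0,1)$ there is an integer $L$ with the following property. Let $\F$ be any field and let $S\subseteq\F$ be any set of $n$ points. For all but a $2^{-n}$ fraction of the orders $\boldsymbol\alpha$ of $S$, the code $RS[\boldsymbol\alpha,k]$ is $\big((1-\frac kn-\eps)n,\,L\big)_{\sf P}$-list decodable for every $1\le k\le n$.
\end{theorem}
\begin{proof}
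Every list has at most $2^n$ members, so by enlarging $L$ we may assume that $n\ge3/\eps$. Put $n'=2\lfloor n/2\rfloor$ and choose $\boldsymbol\alpha$ uniformly at random. With indices taken modulo $n$, let $\mu_0$ consist of the pairs $(\alpha_i,\alpha_{i+1})$ with $i\in\{0,2,\dots,n'-2\}$. Let $\mu_1$ consist of those with $i\in\{1,3,\dots,n'-1\}$.

Each of $\mu_0,\mu_1$ covers $n'$ points. Conditioned on the set that it covers, it is a uniform matching of that set. So both satisfy the conclusion of Theorem~\ref{thm:fold} for the parameter $\eps/2$, with list size $L'$ say, except with probability at most $2\cdot4^{-n'}\le2^{-n}$.

Fix such an order and a received word $\mathbf r\in(\F^2)^n$. The restrictions of $\mathbf r$ to $\mu_0$ and $\mu_1$ are received words for the two folded codes. Suppose that a codeword agrees with $\mathbf r$ on at least $k+\eps n$ pairs. Then $k\le n'$, and in one of the two matchings it agrees on at least
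\[
\frac{k+\eps n-1}2\ge\frac{k+(\eps/2)n'}2
\]
pairs. It therefore belongs to one of two lists, each of size at most $L'$. So there are at most $2L'$ such codewords.
\end{proof}

\begin{rmk}
The radius $1-R$ cannot be improved for any order. Over $\F_q$, and for $0\le j<k$, there are $q^{k-j-1}$ codewords that vanish at $\alpha_0,\dots,\alpha_j$. All of them are within pair distance $n-j$ of the zero word. So for fixed $0<\eps<R$, the lists at radius $(1-R+\eps)n$ have exponential size.
\end{rmk}

\begin{rmk}
Let $\F=\F_q$ have characteristic $p>k$, and let $k/n$ be bounded below by a positive constant. For fixed $\eps$, the algorithm of \cite{BCPZZ}, as stated in \cite[Theorem~1.1]{HKS}, finds in time $q^{O(1)}$ all polynomials of degree less than $k$ that agree with a given word in at least $(1+\eps)k$ positions. Run it on the first components of $\mathbf r$ and discard the outputs with too many pair errors. This computes the list of Theorem~\ref{thm:pair} in time $q^{O(1)}$.
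\end{rmk}

\subsection{Optimality of the Johnson-type bound}

For a $q$-ary code of relative pair distance $\delta$, the Johnson-type bound of \cite{LXY} gives polynomial lists up to the relative radius
\[
\frac{q^2-1}{q^2}\left(1-\sqrt{1-\frac{q^2\delta}{q^2-1}}\right).
\]
For Reed-Solomon codes of fixed rate $R$, this is $1-\sqrt R+o(1)$ in every order. Some orders allow no more, so Theorem~\ref{thm:pair} cannot hold for all orders.

\begin{theorem}\label{thm:johnson}
Let $\ell$ be a power of a prime $p$, let $R\in\{\ell^{-2},(1-1/\ell)^2\}$, and let $\eps>0$. For infinitely many $n$, there are an ordered Reed-Solomon code of length $n$ and rate $R$ over a finite field $\F$ of characteristic $p$, and a word $\mathbf y\in\F^n$, such that $n^{\Omega(\log n)}$ codewords are within pair distance $(1-\sqrt R+\eps)n$ of $\mathbf y$.
\end{theorem}
\begin{proof}
Let $N=\ell^{4t}$ with $t$ large. By \cite[Theorem~1.1]{AGG}, there are a word $y_0:\F_N\to\F_N$ and $N^{\Omega(\log N)}$ polynomials $g$ of degree less than $RN$, each agreeing with $y_0$ on at least $(\sqrt R-O(N^{-1/4}))N$ points. The implied constants depend only on $\ell$.

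Fix a power $s>\max\{1,2/\eps\}$ of $p$, and put $\varphi=x^s-x$. Since $\varphi'=-1$, every element of $\F_N$ has $s$ distinct preimages under $\varphi$ in a suitable finite extension $\F$. Let $S=\varphi^{-1}(\F_N)$ and $n=sN$. Order $S$ so that each fibre of $\varphi$ is consecutive, and put $\mathbf y=y_0\circ\varphi$.

The polynomials $g\circ\varphi$ are distinct and have degree less than $Rn$. Each agreement of $g$ with $y_0$ gives $s-1$ correct pairs inside one fibre. So $g\circ\varphi$ has at least $(1-1/s)(\sqrt R-o(1))n$ correct pairs, which exceeds $(\sqrt R-\eps)n$ for large $t$.
\end{proof}

\begin{rmk}
We have not settled the following questions. Can a good order be constructed explicitly for every evaluation set? Can the list size in Theorem~\ref{thm:pair} be taken to be $O(1/\eps)$? Can the list be computed in polynomial time in characteristic two?
\end{rmk}

\begin{thebibliography}{99}

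\bibitem{AGG}
O. Alrabiah, R. Goyal and V. Guruswami, Combinatorial limitations of list-decoding Reed-Solomon codes, arXiv:2611.07607, 2026.

\bibitem{AGL}
O. Alrabiah, V. Guruswami and R. Li, Randomly punctured Reed-Solomon codes achieve list-decoding capacity over linear-sized fields, {\it Proceedings of the 56th ACM Symposium on Theory of Computing}, 2024.

\bibitem{BKR}
E. Ben-Sasson, S. Kopparty and J. Radhakrishnan, Subspace polynomials and limits to list decoding of Reed-Solomon codes, {\it IEEE Transactions on Information Theory}, vol. 56, no. 1, pp. 113--120, 2010.

\bibitem{BCPZZ}
J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, Algorithmic list decoding of Reed-Solomon codes up to capacity, arXiv:2609.08005, 2026.

\bibitem{BGM}
J. Brakensiek, S. Gopi and V. Makam, Generic Reed-Solomon codes achieve list-decoding capacity, arXiv:2206.05256, 2022.

\bibitem{CB}
Y. Cassuto and M. Blaum, Codes for symbol-pair read channels, {\it IEEE Transactions on Information Theory}, vol. 57, no. 12, pp. 8011--8020, 2011.

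\bibitem{CZ}
Y. Chen and Z. Zhang, Explicit folded Reed-Solomon and multiplicity codes achieve relaxed generalized Singleton bounds, arXiv:2408.15925, 2024.

\bibitem{CT}
T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd edition, Wiley, 2006.

\bibitem{Ful}
W. Fulton, {\it Intersection Theory}, 2nd edition, Springer, 1998.

\bibitem{GZ}
Z. Guo and Z. Zhang, Randomly punctured Reed-Solomon codes achieve the list decoding capacity over polynomial-size alphabets, arXiv:2304.01403, 2023.

\bibitem{GR}
V. Guruswami and A. Rudra, Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy, {\it IEEE Transactions on Information Theory}, vol. 54, no. 1, pp. 135--150, 2008.

\bibitem{HKS}
P. Harsha, M. Kumar and R. Saptharishi, Reed-Solomon codes at capacity: Algorithmic list-decoding and proximity gaps, arXiv:2610.08610, 2026.

\bibitem{Jer}
F. G. Jeronimo, Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes, arXiv:2609.05870, 2026.

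\bibitem{KW}
D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, {\it Discrete Mathematics}, vol. 41, no. 2, pp. 167--172, 1982.

\bibitem{Kop}
S. Kopparty, List-decoding multiplicity codes, {\it Theory of Computing}, vol. 11, pp. 149--182, 2015.

\bibitem{LXY}
S. Liu, C. Xing and C. Yuan, List decodability of symbol-pair codes, arXiv:1806.08992, 2018.

\bibitem{RW}
A. Rudra and M. Wootters, It'll probably work out: Improved list-decoding through random operations, {\it Proceedings of the 6th Conference on Innovations in Theoretical Computer Science}, 2015.

\bibitem{Zhu}
M. Zhu, Superpolynomial lists for Reed-Solomon codes over binary extension fields, arXiv:2610.15815, 2026.

\end{thebibliography}
\end{document}
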